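# Optimality of Projection for Approximate Data Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

The projective residual update (PRU) of Izzo et al. (2021) deletes $k$ points from a $d$-dimensional linear model by projecting the exact parameter change onto the span of those points. It is the best update inside that span. We compare it with all deletion methods. Take any dataset, presented in a random orthonormal basis, and any method that stores $M$ bits besides the model and the hat matrix. We prove that there are $O(k+kM/(\varepsilon d))$ fixed directions such that projecting onto them and the deleted points matches the method, up to a factor $1-\varepsilon$, on every request. We construct a least squares problem showing that this number of directions is optimal up to a factor $k^{o(1)}\log(1/\varepsilon)$. For Gaussian features we find the best error attainable with $o(d^2/k)$ bits when $n=O(d)$, and the unmodified PRU attains it.

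## 1 Introduction

A request to delete training data should be served without training again. The model owner therefore prepares a summary in advance and later combines it with the deleted points to correct the model. The PRU is a very economical correction of this kind. Its summary is the hat matrix, and it moves the parameters only along the deleted feature vectors.

Izzo et al. (2021) prove that the PRU is at least as accurate as any sequence of gradient steps on the deleted features. Such steps never leave the span of those features, whereas a constant fraction of the exact update often lies outside it. Their result leaves open how much of that part another method could recover. A method might keep a quantized Hessian, a sketch or an error-correcting code, or it might consult a few retained points.

We show that, for a given amount of memory, none of these does appreciably better than adding some fixed directions to the projection. The statement holds for each dataset separately, on average over the choice of basis, and uses no computational assumption. We also determine how many directions a bit of memory is worth. Since a direction has $d$ coordinates, one might expect $M$ bits to be worth $M/d$ directions. The true answer is larger by a factor of almost $k$.

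**Summary of contributions.**

- We prove that every $M$-bit deletion method is matched by a projection with $O(k+kM/(\varepsilon d))$ additional directions (Theorem 1). The bound extends to methods that read retained points adaptively (Theorem 3) and to logistic regression.
- We construct an example in which the dependence on all of $k$, $M$, $d$ and $\varepsilon$ is nearly tight (Theorem 4).
- For Gaussian features and arbitrary labels, we show that the optimal squared relative error with limited memory is one minus the ratio of the harmonic and arithmetic means of the Hessian's eigenvalues (Theorem 5).

## 2 Notation and Problem Setup

We use the following notation.

- $D=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ is the dataset, with data matrix $X$ and response vector $Y$.
- A request is a set $S\subseteq[n]$ with $|S|\le k$. For $T\subseteq[n]$, we write $V_T=\operatorname{span}\{x_i:i\in T\}$.
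- $\theta^{\rm full}$ and $\theta^{\setminus S}$ minimize the squared loss, with ridge parameter $\lambda\ge0$, before and after deletion. Both are assumed unique. The exact update is $\Delta_S=\theta^{\setminus S}-\theta^{\rm full}$.
- $A=X^\top X+\lambda I$ is the Hessian, $H=XA^{-1}X^\top$ is the hat matrix, and $r=Y-X\theta^{\rm full}$ is the residual vector.
- $P_E$ is the orthogonal projection onto a subspace $E$, and $\operatorname{dist}(v,E)=\|v-P_Ev\|$.

A method could have the answers for one dataset built into it. To obtain a meaningful bound for an individual dataset, we hide its coordinate system and nothing else. Let $Q$ be a uniformly random orthogonal matrix and put $QD=\{(Qx_i,y_i)\}$. Training on $QD$ gives the models $Q\theta^{\rm full}$ and $Q\theta^{\setminus S}$.

**Definition.** An *$(M,t)$-method* has two measurable stages, which share a random seed $\omega$ independent of $Q$.

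1. The precomputation sees $D$ and $Q$ and stores a string $\sigma\in\{0,1\}^M$.
2. The deletion stage receives $D$, $\sigma$, $Q\theta^{\rm full}$, the request $S$, and the vectors $Qx_i$ for $i\in S$. It may read up to $t$ further vectors $Qx_j$, chosen adaptively. It then outputs $\hat\theta_S$.

We write $J_S$ for the set of indices read, and
$$\operatorname{err}(S)=\mathbb E_{Q,\omega}\|\hat\theta_S-Q\theta^{\setminus S}\|^2 .$$

Giving $D$ to the deletion stage makes every rotation-invariant quantity free and exact. This includes $H$, the Gram matrix, the residuals and all leave-$k$-out predictions. Computation is free as well. If a method's accuracy does not depend on the basis, then $\operatorname{err}(S)$ is its error on $D$ itself. Otherwise $\operatorname{err}(S)$ is a lower bound on its error in the worst basis.

## 3 Methods

The existing methods for linear regression can be described through the classical case deletion formula (see Cook and Weisberg, 1982):
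$$\Delta_S=-A^{-1}X_S^\top z,\qquad z=(I-H_{SS})^{-1}r_S.\tag{1}$$
It follows from the optimality condition $(A-X_S^\top X_S)\Delta_S=-X_S^\top r_S$ and the identity $(A-X_S^\top X_S)A^{-1}X_S^\top=X_S^\top(I-H_{SS})$.

**Newton and influence updates.** These store $A^{-1}$ (Koh and Liang, 2017; Guo et al., 2020). Newton's method evaluates (1), and the influence method replaces $z$ by $r_S$.

**Stored influence vectors.** With all the vectors $A^{-1}x_i$ in memory, (1) gives exact deletion in $O(kd+k^3)$ time. A limit on time alone therefore cannot make projection optimal, which is why we limit memory.

**The PRU.** This outputs $\theta^{\rm full}+P_{V_S}\Delta_S$. Its coefficients on the deleted vectors are rotation invariant, so it is a $(0,0)$-method.

| Method | Storage charged | Points read |
|---|---|---|
| Retraining | none | all |
| Newton, influence | $d^2$ numbers | none |
| Stored influence vectors | $nd$ numbers | none |
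| PRU | none | none |
| Augmented PRU (below) | $2md$ numbers | none |

## 4 The Augmented Projective Update

The simplest way to give the PRU more memory is to choose a subspace $U=\operatorname{span}(u_1,\dots,u_m)$ in advance and store the vectors $u_j$ and $A^{-1}u_j$.

**Algorithm 1** (augmented PRU).

1. Compute $z=(I-H_{SS})^{-1}r_S$.
2. Let $C$ have columns $x_i$ for $i\in S$, followed by $u_1,\dots,u_m$.
3. Let $b$ have entries $-(H_{SS}z)_i$, followed by $-\langle A^{-1}u_j,X_S^\top z\rangle$.
4. Return $\theta^{\rm full}+C(C^\top C)^{+}b$.

By (1), $b=C^\top\Delta_S$. The algorithm therefore returns $\theta^{\rm full}+P_{V_S+U}\Delta_S$, and its error is $\operatorname{dist}(\Delta_S,V_S+U)$. For $k+m\le d$ it takes $O((k+m)^2d)$ time. Our main theorem says that this simple use of memory competes with every other use.

**Theorem 1.** *For every dataset, every $(M,0)$-method and every $\varepsilon\in(0,1)$, there is a subspace $U$ with*
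$$\dim U\le 2(k+1)\Big(1+\frac{3M}{\varepsilon d}\Big)$$
*such that every request $S$ satisfies*
$$\operatorname{err}(S)\ge(1-\varepsilon)\operatorname{dist}(\Delta_S,V_S+U)^2 .$$

The idea is as follows. Suppose the method beats the current projection on some request. Then its memory contains about $\varepsilon d$ bits of information on a direction that the projection lacks. We add that direction and the points of the request to $U$, which uses up this information. This can happen only $O(M/(\varepsilon d))$ times. The proof is in Appendix A.

**Corollary 2.** *Fix a dataset and a distribution of requests, and let*
$$e(m)=\inf_{\dim U\le m}\mathbb E_S\operatorname{dist}(\Delta_S,V_S+U)^2.$$
*Algorithm 1 comes arbitrarily close to mean squared error $e(m)$ with $2md$ stored numbers. Every $(M,0)$-method has mean squared error at least $(1-\varepsilon)\,e\big(2(k+1)(1+3M/(\varepsilon d))\big)$.*

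*Proof.* Run Algorithm 1 with a nearly optimal $U$ for the first claim. Average Theorem 1 over $S$ for the second. ∎

For fixed $k$ and $\varepsilon$, this determines the tradeoff between memory and accuracy on every dataset, up to a constant factor in memory and the difference between bits and real numbers.

A similar statement holds when retained points can be read. The points read are then included in the projection.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $L=\lfloor 3M/(\varepsilon d)\rfloor$, and suppose $(L+1)(k+t+1)\le d/2$. For every dataset and every $(M,t)$-method there is a subspace $U$, depending on $(Q,\omega)$ but not on the request, with the following properties. It is spanned by at most $L(k+t)$ feature vectors and $L+1$ other vectors, and every request $S$ satisfies*
$$\operatorname{err}(S)\ge\mathbb E\operatorname{dist}(\Delta_S,V_{S\cup J_S}+U)^2-\varepsilon\operatorname{dist}(\Delta_S,V_S)^2 .$$

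### 4.1 The number of directions is nearly optimal

The factors $k$ and $1/\varepsilon$ in Theorem 1 might look like losses in the proof. Both are necessary, and on the same dataset.

**Theorem 4.** *There is a function $g(k)=k^{o(1)}$ with the following property. Let $m\ge k\ge56$, $0<\varepsilon\le1/2$ and $d\ge g(k)m/\varepsilon$. Then some least squares problem in $\mathbb R^d$ has a family of disjoint requests, each with $\|\Delta_S\|=1$, such that:*

*(a) For every subspace $U$ with $\dim U\le m$, at least a quarter of these requests satisfy $\operatorname{dist}(\Delta_S,V_S+U)^2\ge1-\varepsilon/2$.*

*(b) For every $\phi\in[\varepsilon,1]$, some $(M,0)$-method with*
$$M\le g(k)\,\frac{\phi\,dm}{k}\log\frac1\varepsilon$$
*has $\operatorname{err}(S)\le1-\phi+\varepsilon/4$ on all of these requests.*

Take $\phi=2\varepsilon$. Since $1-7\varepsilon/4<(1-\varepsilon)(1-\varepsilon/2)$, any subspace satisfying the error bound of Theorem 1 for this method has
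$$\dim U>m\ge\frac{1}{2g(k)\log(1/\varepsilon)}\cdot\frac{kM}{\varepsilon d}.$$

The separation is largest for $\phi=1$, a small constant $\varepsilon$, and $m=k=d^{1-o(1)}$. Then $d^{1+o(1)}$ bits delete any user in the family almost perfectly. Yet projection with $d^{1-o(1)}$ stored directions does almost nothing for a quarter of the users.

The construction resembles the feature injection test of Izzo et al. Each user is responsible for the weight on one private feature. To find the direction of that feature, the method must first remove a much larger masking vector. The user's other points let it decode the mask from a short code over a finite field, and no real subspace of comparable size can do the same job. The proof is in Appendix B.

### 4.2 Extension to logistic regression and repeated requests

The proofs of Theorems 1 and 3 use only the fact that the trained parameters rotate with the data. They therefore hold for every objective $\sum_i\ell(\theta^\top x_i,y_i)+\frac\lambda2\|\theta\|^2$ with unique minimizers, including regularized logistic regression. They also hold when $\Delta_S$ is replaced by the Newton step, which is the vector that the logistic PRU projects.

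A request may also be an ordered sequence of batches, with no change in the proof. In that case $k$ and $t$ count the points deleted and read over the whole sequence. Only the initial state is limited to $M$ bits.

## 5 Gaussian Features

Izzo et al. evaluate the PRU on Gaussian features, reporting its error relative to $\|\Delta_S\|$. For well-conditioned data of this kind, a small number of additional directions does not help, and we can find the best relative error exactly. Let $\lambda=0$ and put
$$\gamma=1-\frac{d^2}{\operatorname{tr}A\cdot\operatorname{tr}A^{-1}} .$$

**Theorem 5.** *Let $d\to\infty$, and let $X$ have $n\ge2d$ independent $N(0,\Sigma)$ rows, where $\Sigma$ has bounded condition number. Suppose that*
$$(k+t)(M+d)\ln(n/d)=o(d^2).\tag{2}$$
*With probability tending to one over $X$, the following hold uniformly over all response vectors $Y$.*

*(a) On every request with $\Delta_S\ne0$, the squared error of the PRU is $(\gamma+o(1))\|\Delta_S\|^2$.*

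*(b) For every $(M,t)$-method and every partition of the data into requests with $\Delta_S\neq0$, the average of $\operatorname{err}(S)/\|\Delta_S\|^2$ over the partition is at least $\gamma-o(1)$.*

The proof is in Appendix C. For $\Sigma=I$, the usual Wishart trace asymptotics give $\gamma=d/n+o(1)$.

When $n=O(d)$, condition (2) is sharp at both ends. For a partition into $\lceil n/k\rceil$ requests, one can round the direction of each update to an $\eta$-net of the sphere. This takes $O(d^2\log(1/\eta)/k)$ bits and gives squared relative error $\eta^2$. At the other end, $t=d$ points span $\mathbb R^d$ and permit exact deletion with $M=0$.

In particular, suppose $n=O(d)$ and a method touches a bounded number of points per request. Then any constant improvement over the PRU requires $\Omega(d^2)$ bits, the order of the number of entries in the Hessian.

## 6 Related Work

Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the worst-case memory needed to unlearn a hypothesis class. For ridge regression, Bhattacharjee et al. (2026) construct a family of datasets on which exact single-point deletion needs quadratic memory. Jayraj et al. (2026) prove memory bounds for unlearning after data curation, including a version with squared parameter error. Al Ahsan et al. (2026) give worst-case description-length bounds when part of the curvature is cached. Radić et al. (2026) bound the information a model must retain by summing, over an ordered list of requests, the new information in each retrained model. Appendix A uses a chain rule of the same kind.

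To our knowledge, none of these works identifies an update rule that is optimal dataset by dataset. Theorem 5 also obtains a quadratic memory bound under much weaker demands than exactness. It applies to typical data, to any constant gain over the PRU, and to methods that have the hat matrix and some access to retained points.

The form of Theorem 1 is modeled on presampling in cryptography (Unruh, 2007; Coretti et al., 2018). There, advice about a random oracle is replaced by fixing the oracle on a few inputs. Meir and Wigderson (2019) prove a related prediction bound, and Chakraborty et al. (2018) prove product tradeoffs like (2) for Boolean matrix-vector multiplication. Hiding an instance behind a random rotation is standard in oracle lower bounds; see Dereziński et al. (2026) for a recent example.

The code in Theorem 4 is the linear index code of Bar-Yossef et al. (2011), applied to the graph of Frankl and Wilson (1981). The idea that such graphs separate ranks over different fields comes from Alon (1998) and, for index coding, from Lubetzky and Stav (2009). We add a version of the real rank bound that tolerates Euclidean error and disjoint unions, and we realize the coding problem as deletion from least squares.

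## 7 Conclusion

When the basis carries no useful structure, the PRU can be improved only as far as a few stored directions improve it. A memory of $M$ bits is worth at most $O(k+kM/(\varepsilon d))$ directions, and on some datasets it is worth nearly that many.

Our bounds do not constrain methods that exploit sparsity in a known basis. We also leave open whether, for $n=O(d)$, the product condition (2) can be replaced by the separate conditions $M=o(d^2/k)$ and $t=o(d)$.

## Appendix A: Proofs of Theorems 1 and 3

An *exploration* is a finite sequence of random vectors $v_0,v_1,\dots$ taking values in a fixed finite subset of $\mathbb R^d$. We require each $v_j$ to be determined by the history
$$\mathcal F_j=(\omega,\sigma,Qv_0,\dots,Qv_{j-1}).$$
Let $E_j=\operatorname{span}(v_0,\dots,v_{j-1})$. Let $w_j$ be the unit vector along $v_j-P_{E_j}v_j$, or zero if $v_j\in E_j$. Finally put $\mu_j=\mathbb E[Qw_j\mid\mathcal F_j]$. Its norm measures how well the memory predicts the new direction.

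**Lemma 6.** *Every exploration satisfies*
$$\sum_j\mathbb E\big[(d-\dim E_j)\|\mu_j\|^2\big]\le2M\ln2 .$$

*Proof.* Let $\pi$ be the uniform distribution on the unit sphere of an $h$-dimensional space. A coordinate under $\pi$ has $2q$-th moment
$$\frac{(2q-1)!!}{h(h+2)\cdots(h+2q-2)}\le\frac{(2q-1)!!}{h^q},$$
so $\mathbb E_\pi e^{\langle a,u\rangle}\le e^{\|a\|^2/(2h)}$. If $\nu$ is a distribution on the same sphere with mean $\mu$, the variational formula for relative entropy with $a=h\mu$ gives
$$\mathrm{KL}(\nu\|\pi)\ge\langle a,\mu\rangle-\frac{\|a\|^2}{2h}=\frac h2\|\mu\|^2.\tag{3}$$

Now condition on $\omega$. For a fixed subspace $E$ and string $s$, define the random variable $p_E(s)=\Pr(\sigma=s\mid Q|_E)$, where $Q|_E$ is the restriction of $Q$ to $E$. Put
$$\Phi_j=-\ln p_{E_j}(\sigma)\ge0.$$
For each fixed $E$, the expectation of $-\ln p_E(\sigma)$ is a conditional entropy of $\sigma$, so it is at most $M\ln2$. Only finitely many subspaces occur, so each $\Phi_j$ is integrable. Also $\mathbb E\Phi_0\le M\ln2$.

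Partition the probability space by the values of $\sigma,v_0,\dots,v_j$, and consider one cell. On it, $\sigma=s$, $E_j=E$ and $w_j=w$ are fixed. Given $s$, whether the exploration makes the prescribed choices depends only on $Q|_E$. The cell is therefore the intersection of $\{\sigma=s\}$ with an event determined by $Q|_E$. On the cell, conditioning on $\mathcal F_j$ amounts to conditioning on $Q|_E$ and $\sigma=s$.

If $w=0$, then $\Phi_{j+1}=\Phi_j$ and $\mu_j=0$. Otherwise, given $Q|_E$ alone, $Qw$ has the uniform distribution $\pi$ on the unit sphere of $(QE)^\perp$. By Bayes' rule, its distribution $\nu$ given also $\sigma=s$ has density $p_{E+\mathbb Rw}(s)/p_E(s)$ with respect to $\pi$. By (3),
$$\mathbb E[\Phi_j-\Phi_{j+1}\mid\mathcal F_j]=\mathrm{KL}(\nu\|\pi)\ge\tfrac12(d-\dim E_j)\|\mu_j\|^2 .$$
Take expectations and sum over $j$. The left side telescopes to at most $M\ln 2$. ∎

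*Proof of Theorem 3.* **Step 1: Choosing $U$.** With a list of requests $S_1,\dots,S_q$ we associate an exploration. It begins with $\theta^{\rm full}$. Then, for each request $S$ in the list, it has a block consisting of:

1. the vectors $x_i$ for $i\in S$;
2. the vectors that the method reads when run on $S$ from state $\sigma$;
3. enough zero vectors to bring the count to $k+t$;
4. the vector $\Delta_S$.

The method's choices depend only on information already in the history, so this is an exploration. Call the value of $\mathbb E\|\mu_j\|^2$ at the last step of a block its *gain*. Later blocks do not change it.

Start from the empty list. While some request would have gain greater than $\varepsilon$ if appended, append it. Throughout the first $L+1$ blocks, $\dim E_j\le(L+1)(k+t+1)\le d/2$. If $L+1$ requests were appended, Lemma 6 would give $(L+1)\varepsilon d/2<2M\ln2$. Since $4\ln2<3$, this contradicts the definition of $L$.

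The procedure thus stops with a deterministic list of at most $L$ requests. Let $U$ be the span of its exploration. It has the stated form.

**Step 2: Bounding the error.** Append any request $S$ to the final list. Write $\mathcal F,E,w,\mu$ for the quantities at the last step. Then $E=V_{S\cup J_S}+U$, and $\mathbb E\|\mu\|^2\le\varepsilon$ because the procedure stopped. With $\kappa=\operatorname{dist}(\Delta_S,E)$, we have
$$Q\theta^{\setminus S}=Q\theta^{\rm full}+QP_E\Delta_S+\kappa\,Qw .$$
The history $\mathcal F$ determines $\hat\theta_S$, $\kappa$ and the first two terms on the right. The conditional mean squared error is therefore at least the conditional variance of the last term. Hence
$$\operatorname{err}(S)\ge\mathbb E\big[\kappa^2(1-\|\mu\|^2)\big].\tag{4}$$
Since $\kappa\le\operatorname{dist}(\Delta_S,V_S)$, the theorem follows. ∎

*Proof of Theorem 1.* Let $L=\lfloor3M/(\varepsilon d)\rfloor$. If $(L+1)(k+1)>d/2$, then $U=\mathbb R^d$ satisfies both claims. Otherwise use the construction above with $t=0$. Now $U$ and $\kappa$ are deterministic, $\dim U\le1+L(k+1)$, and (4) gives $\operatorname{err}(S)\ge(1-\varepsilon)\kappa^2$. ∎

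## Appendix B: Proof of Theorem 4

**Step 1: The graph.** For a prime $p$, set
$$N=\binom{p^3}{p^2-1},\qquad\rho=\sum_{i<p}\binom{p^3}{i}\le p^{3p}.$$
Choose the largest prime with $N\le k$. One exists because $p=2$ gives $N=56$. We have $\ln N=(1+o(1))p^2\ln p$, and the ratio of consecutive primes tends to one. Hence $N=k^{1-o(1)}$, while $p$ and $\rho$ are $k^{o(1)}$.

The vertices are the $(p^2-1)$-element subsets of $[p^3]$. Put $\tau_{ab}=(|a\cap b|+1)/p$. This lies in $(0,p]$ and equals $p$ exactly when $a=b$. Write $a\sim b$ if $\tau_{ab}\in\{1,\dots,p-1\}$. Define
$$F_{ab}=1-(|a\cap b|+1)^{p-1}\in\mathbb F_p,\qquad B_{ab}=\frac1{(p-1)!}\prod_{j=1}^{p-1}(\tau_{ab}-j)\in\mathbb R .$$
Each row of either matrix is a multilinear polynomial of degree less than $p$ in the indicator vector of $b$. Both matrices thus have rank at most $\rho$ over their respective fields.

By Fermat's little theorem, $F_{ab}=1$ if $a=b$ or $a\sim b$, and $F_{ab}=0$ otherwise. The real matrix has $B_{aa}=1$, and $B_{ab}=0$ for $a\sim b$. Also $|B_{ab}|\le1$, because for $\tau_{ab}\in[i,i+1]$ the product has absolute value at most $i!\,(p-1-i)!$.

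Take $c=\lceil8\rho m/N\rceil$ disjoint copies of this graph. Their combined vertex set $\mathcal A$ satisfies $8\rho m\le|\mathcal A|\le9\rho m$.

**Step 2: The dataset.** Let $\ell=\lceil1/\varepsilon\rceil$ and $\delta=\sqrt\varepsilon/4$. Choose an orthonormal basis of $\mathbb R^d$ containing vectors $f_a$ and $w_{a,l}$ for $a\in\mathcal A$ and $l\in[\ell]$. This is possible when $d\ge18\rho m/\varepsilon$. Replacing each $w_{a,l}$ by
$$x_{a,l}=f_a+\delta w_{a,l}$$
gives another basis $\mathcal B$. The dataset contains every vector of $\mathcal B$ with label $0$. In addition, each user $(a,l)$ owns the point $(x_{a,l},2\delta)$ and a separate copy of $(f_b,0)$ for every $b\sim a$. The requests are the users' sets of points. They are disjoint and have size at most $N\le k$.

Take $\lambda=0$. All feature vectors belong to the basis $\mathcal B$, so the fitted value at each is the mean of its labels. This value is $\delta$ at every $x_{a,l}$ and zero at the other basis vectors. Deleting user $(a,l)$ changes the fitted value at $x_{a,l}$ to zero and changes no other. For this request,
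$$\Delta_S=-w_{a,l},\qquad V_S=\mathbb Rx_{a,l}+W_a,\qquad\text{where } W_a=\operatorname{span}\{f_b:b\sim a\}.$$

**Step 3: Real subspaces within one copy.** Let $U'$ be a subspace of the span of the $f_a$ in a single copy. We claim that, summing over that copy,
$$\sum_a\|P_{U'+W_a}f_a\|^2\le\rho\dim U'.\tag{5}$$
Write $u_a=P_{U'+W_a}f_a=v_a+h_a$ with $v_a\in U'$ and $h_a\in W_a$. Since $B$ vanishes on edges,
$$Z_{ab}:=B_{ab}\langle u_a,f_b\rangle=B_{ab}\langle v_a,f_b\rangle .$$
The rank of an entrywise product is at most the product of the ranks, so $\operatorname{rank}Z\le\rho\dim U'$. Moreover $\operatorname{tr}Z=\sum_a\|u_a\|^2$ and $\|Z\|_F^2\le\sum_a\|u_a\|^2$. The inequality $(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\|Z\|_F^2$ proves (5).

**Step 4: Combining the copies.** Let $\dim U\le m$. Let $U_f$ and $U_w$ be the projections of $U$ onto the spans of the $f_a$ and of the $w_{a,l}$, respectively. Let $\Pi_i$ be the projection onto the span of the $f_a$ in copy $i$.

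For each $i$, choose an orthonormal basis $(e_j)$ of $U_f$ that diagonalizes the quadratic form $v\mapsto\|\Pi_iv\|^2$, with eigenvalues $\lambda_j\in[0,1]$. Put
$$U_i=\operatorname{span}\{\Pi_ie_j:\lambda_j>1/2\}.$$
Then $\dim U_i\le2\operatorname{tr}(\Pi_iP_{U_f})$, so $\sum_i\dim U_i\le2m$. The vectors $\Pi_ie_j$ are mutually orthogonal. For $v=\sum_jc_je_j\in U_f$, it follows that
$$\operatorname{dist}(\Pi_iv,U_i)^2=\sum_{\lambda_j\le1/2}c_j^2\lambda_j\le\sum_jc_j^2(1-\lambda_j)=\|v-\Pi_iv\|^2 .$$
For $a$ in copy $i$ and $h\in W_a$, we therefore have
$$\operatorname{dist}(f_a,U_i+W_a)\le\|f_a-h-\Pi_iv\|+\|v-\Pi_iv\|\le\sqrt2\,\|f_a-h-v\|.\tag{6}$$

By (5), the numbers $\|P_{U_i+W_a}f_a\|^2$ sum over all copies to at most $2\rho m\le|\mathcal A|/4$. At least half of them are at most $1/2$. Call the corresponding vertices *good*. Minimizing (6) over $v$ and $h$ shows that each good vertex satisfies
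$$\operatorname{dist}(f_a,U_f+W_a)^2\ge1/4.\tag{7}$$

**Step 5: Proof of (a).** The $w_{a,l}$ are orthonormal, so $\sum_{a,l}\|P_{U_w}w_{a,l}\|^2\le m$. Since $\rho\ge 2$, at most $4m/\varepsilon\le|\mathcal A|\ell/4$ of the terms exceed $\varepsilon/4$. Hence at least a quarter of the users have both a good vertex $a$ and
$$\beta^2:=\operatorname{dist}(w_{a,l},U_w)^2\ge1-\varepsilon/4.$$

Fix such a user. An element of $V_S+U$ has the form $\alpha x_{a,l}+h+u$ with $\alpha\in\mathbb R$, $h\in W_a$ and $u\in U$. We separate the $f$ and $w$ coordinates and apply (7):
$$\|w_{a,l}-\alpha x_{a,l}-h-u\|^2\ge\frac{\alpha^2}4+(1-\alpha\delta)^2\beta^2\ge\frac{\beta^2}{1+4\delta^2}\ge1-\frac\varepsilon2 .$$
The middle inequality uses $\beta\le1$ and minimizes over $\alpha$. This proves (a).

**Step 6: Proof of (b).** Let $K=\lceil16/\varepsilon\rceil$. For real $\zeta$, let $\tilde\zeta$ be the nearest point of the grid $\{i/(K\sqrt d):i\in\mathbb Z,\ |i|\le K^2\}$, with a fixed rule for ties. Considering the cases $|\zeta|\le K/\sqrt d$ and $|\zeta|>K/\sqrt d$ gives
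$$(\zeta-\tilde\zeta)^2\le\frac1{K^2d}+\frac{d\,\zeta^4}{K^2}.$$
A coordinate $\zeta$ of $Qf_a$ has $\mathbb E\zeta^4\le3/d^2$, so $\mathbb E(\zeta-\tilde\zeta)^2\le4/(K^2d)$.

Name the grid points by strings of $q=\lceil\log_p(2K^2+1)\rceil$ digits in $\mathbb F_p$. The precomputation rounds the first $d'=\lceil\phi d\rceil\le2\phi d$ coordinates of every $Qf_a$. For each copy, coordinate and digit position, the digits form a vector $v\in\mathbb F_p^N$. The method stores $Fv$, which takes at most $p^\rho$ values. In total,
$$M\le\lceil c\,d'q\rho\log_2p\rceil=O\Big(\frac{\rho^2m}{N}\,\phi d\log\frac p\varepsilon\Big).$$

When user $(a,l)$ asks to be deleted, the method receives $Qf_b$ for every $b\sim a$. It recomputes their digits and recovers
$$v_a=(Fv)_a-\sum_{b\sim a}v_b .$$
It now knows the first $d'$ rounded coordinates of $Qf_a$. It subtracts them from those of $Qx_{a,l}$ and divides by $\delta$, which estimates the first $d'$ coordinates of $Qw_{a,l}$. It estimates the other coordinates by zero, and subtracts the resulting vector from $Q\theta^{\rm full}$. Each coordinate of $Qw_{a,l}$ has second moment $1/d$, so
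$$\operatorname{err}(S)\le\frac{d-d'}d+\frac4{K^2\delta^2}\le1-\phi+\frac\varepsilon4 .$$
The requirements on both $d$ and $M$ are met by $g(k)=C(k/N)\rho^2\log(2p)=k^{o(1)}$, where $C$ is a large absolute constant. ∎

## Appendix C: Proof of Theorem 5

**Step 1: Parameters.** Let $\xi=(k+t)(M+d)\ln(n/d)/d^2$, which tends to zero. Set
$$\varepsilon=\xi^{1/4},\qquad R=\lceil\xi^{-1/2}(1+M/d)\rceil,\qquad s=2R(k+t).$$
Then $L=\lfloor3M/(\varepsilon d)\rfloor$ satisfies $L+1=o(R)$. For large $d$ we have $s\le4\sqrt\xi\,d/\ln(n/d)$, which implies $s\ln(en/s)=o(d)$. In particular $(L+1)(k+t+1)\le s\le d/2$ eventually, so Theorem 3 applies.

**Step 2: A restricted isometry.** We claim that, with probability tending to one, the following hold uniformly over $z\in\mathbb R^n$ with at most $s$ nonzero entries:
$$\begin{aligned}z^\top Hz&=(1+o(1))\,\tfrac dn\,\|z\|^2,\\ \|X^\top z\|^2&=(1+o(1))\,\tfrac{\operatorname{tr}A}n\,\|z\|^2,\\ \|A^{-1}X^\top z\|^2&=(1+o(1))\,\tfrac{\operatorname{tr}A^{-1}}n\,\|z\|^2 .\end{aligned}\tag{8}$$

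We use standard concentration facts (Vershynin, 2018). With probability at least $1-2e^{-u^2/2}$, the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+u$ of $\sqrt n$. Since $n\ge2d$, the matrix $A$ has bounded condition number with probability tending to one. Condition on such an $A$ and put $W=XA^{-1/2}$. The three quantities in (8) are $z^\top WCW^\top z$ for $C=I,A,A^{-1}$.

Multiplying $X$ on the left by an orthogonal matrix preserves its distribution and leaves $A$ unchanged. For a fixed unit vector $z$, the vector $W^\top z$ is therefore distributed as $(\zeta_1,\dots,\zeta_d)/\|\zeta\|$ with $\zeta\sim N(0,I_n)$. Apply Bernstein's inequality to the numerator and denominator of the quadratic form. For $\eta\in(0,1)$ it gives
$$\Pr\Big(\Big|z^\top WCW^\top z-\frac{\operatorname{tr}C}n\Big|>\eta\,\frac{\operatorname{tr}C}n\Big)\le4e^{-c_0\eta^2d},$$
where $c_0>0$ depends only on the bound for the condition number.

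For each support of size $s$, take a $1/4$-net of the unit sphere with at most $9^s$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. There are at most $(9en/s)^s=e^{o(d)}$ net points in all. A union bound, with $\eta\to0$ slowly enough, proves (8). We assume (8) from now on. It does not involve $Y$.

**Step 3: The error of a projection.** By (1), $\Delta_S=A^{-1}X^\top z$ for some $z$ supported on $S$. Let $T\supseteq S$ with $|T|\le s$. Every element of $V_T$ is $X^\top z'$ for some $z'$ supported on $T$, and
$$\langle\Delta_S,X^\top z'\rangle^2=(z^\top Hz')^2\le(z^\top Hz)(z'^\top Hz'),$$
with equality for $z'=z$. By (8), the largest squared cosine between $\Delta_S$ and a vector of $V_T$ is $(1+o(1))(1-\gamma)$. Thus, uniformly in $S$ and $T$,
$$\operatorname{dist}(\Delta_S,V_T)^2=(\gamma+o(1))\|\Delta_S\|^2.\tag{9}$$
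Taking $T=S$ proves (a).

**Step 4: The lower bound.** The partition has at least $n/k\ge R$ parts. Fix any $R$ of them, $S_1,\dots,S_R$, and put $a_j=\Delta_{S_j}/\|\Delta_{S_j}\|$. These requests are disjoint and contain at most $s$ points in total. By the last line of (8), the Gram matrix of the $a_j$ has norm $1+o(1)$, which is at most $2$ for large $d$.

Take $U$ from Theorem 3 and fix a realization of $(Q,\omega)$. Let $T$ consist of the indices of the feature vectors used to span $U$, together with all the sets $S_j\cup J_{S_j}$. Then $|T|\le(L+R)(k+t)\le s$. Moreover $V_T+U=V_T\oplus G$ for a subspace $G\perp V_T$ with $\dim G\le L+1$. By (9),
$$\begin{aligned}\frac1R\sum_j\operatorname{dist}(a_j,V_{S_j\cup J_{S_j}}+U)^2&\ge\frac1R\sum_j\Big(\operatorname{dist}(a_j,V_T)^2-\|P_Ga_j\|^2\Big)\\&\ge\gamma-o(1)-\frac{2(L+1)}R .\end{aligned}$$
Taking expectations and applying Theorem 3 gives
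$$\frac1R\sum_j\frac{\operatorname{err}(S_j)}{\|\Delta_{S_j}\|^2}\ge\gamma-o(1)-\frac{2(L+1)}R-\varepsilon=\gamma-o(1).$$
Averaging over all choices of $R$ parts proves (b). ∎
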